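\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\tolaw}{\overset{\mathscr{L}}{\longrightarrow}}

\begin{document}

\title{A short proof of asymptotic normality\\ in the proportional tail model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bobbia, Dombry and Varron on the joint
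asymptotic normality of the Hill estimator and the empirical integrated
skedasis function above a data-driven threshold. One change of variable makes
the tail of the sample an exact product, and the classical theorem of Donsker
is then the only result on empirical processes that is needed. The proof also
removes an exponent $\varepsilon$ from the bias condition. The original
argument tacitly uses some regularity of the second order rate function. We
make this explicit and show by an example that it cannot be omitted.
\end{abstract}

\section{Introduction and main results}

\subsection{Framework}

To estimate an extreme quantile of a response $Y$ given a covariate
$X\in\R^d$, one has to know how heavy the tail of $Y$ is and how the frequency
of large values changes with $X$. The proportional tail model describes the
first by a single extreme value index $\gamma$ and the second by a skedasis
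function $\sigma$. It goes back to Einmahl, de Haan and Zhou \cite{EdHZ16}, for
whom the covariate is a deterministic observation time. Bobbia, Dombry and
Varron \cite{BDV} extended it to random covariates. Their main result,
\cite[Theorem~1.1]{BDV}, is a joint central limit theorem for estimators of
$\gamma$ and of the integral of $\sigma$, above any threshold that is
equivalent in probability to a suitable deterministic one.

Both papers first establish the convergence of a weighted tail empirical
process. In \cite{BDV} this takes a maximal coupling of the covariates, a
uniform estimate of the conditional quantile functions, a Donsker theorem for
an unbounded class of functions and the H\"older continuity of the Brownian
bridge. A second argument, based on the extended continuous mapping theorem,
then deals with random thresholds. The proof below uses none of these steps. It
compares the two estimators directly with sums over a sample of exact product
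law, and it treats all thresholds at once.

Several of its ingredients come from earlier work. Representing the data by
uniform variables and bracketing the exceedance counts is the method of
\cite{EdHZ16}, and our process $M$ is the random design analogue of their
simple sequential tail empirical process. The comparison with a product model
through conditional quantiles is the guiding idea of \cite{BDV}. Writing the
Hill estimator as an integral of exceedance counts is standard, see de Haan and
Ferreira \cite{dHF06}. Random and deterministic thresholds are compared in
other settings by Stupfler \cite{S19} and by Drees and Kne\v{z}evi\'c
\cite{DK20}. Our simplification rests on two observations. With a random
design, the bracketing counts come from an i.i.d.\ sample whose law is a fixed
product, and this requires no modification of the covariates. Moreover, the
Hill estimator needs only an $L^1$ comparison of counts, which follows from a
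mean and a variance.

Related limit theorems are available for the Hill estimator without covariates
\cite{BDVc}, and for finitely many test functions of the extreme observations
and their covariates \cite{APSZ,BO24}. They use order statistics as thresholds,
whereas the result considered here allows a general threshold and is uniform
over $x\in\R^d$.

The theorem is stated in Section~\ref{sec:model}. Section~\ref{sec:coupling}
introduces the change of variable and Section~\ref{sec:proof} contains the
proof. The appendix gives the example on the rate function, and is not used in
the proof.

\subsection{The proportional tail model}\label{sec:model}

Write $F$ for the distribution function of $Y$ and $F_x$ for that of $Y$ given
$X=x$, and put $\bar F=1-F$ and $\bar F_x=1-F_x$. Let $\gamma>0$ and
$\alpha=1/\gamma$, and let $\sigma$ be a probability density with respect to
the law $\mathbf P_X$ of $X$, which is arbitrary. The assumptions of \cite{BDV}
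are that $\bar F$ does not vanish and that, for some positive function $A$
tending to $0$ at infinity,
\begin{align}
\sup_{x\in\R^d}\left|\frac{\bar F_x(y)}{\sigma(x)\bar F(y)}-1\right|
&=O\big(A(1/\bar F(y))\big),\label{H1}\\
\sup_{z>1/2}\left|\frac{\bar F(zy)}{z^{-\alpha}\bar F(y)}-1\right|
&=O\big(A(1/\bar F(y))\big),\label{H2}
\end{align}
as $y\to\infty$. Where $\sigma(x)=0$, we read \eqref{H1} as $\bar F_x(y)=0$.
The integrated skedasis function is the distribution function of the
probability measure $\mu(dx)=\sigma(x)\mathbf P_X(dx)$, that is
\[
C(x)=\mu(\{u:u\le x\}),\qquad x\in\R^d,
\]
with vectors compared coordinate by coordinate.

Given independent copies $(X_i,Y_i)_{1\le i\le n}$ of $(X,Y)$ and a possibly
random threshold $\yy_n$, set $N_n=\sum_{i=1}^n\one_{\{Y_i>\yy_n\}}$ and
\[
\widehat C_n(x)=\frac1{N_n}\sum_{i=1}^n\one_{\{X_i\le x,\;Y_i>\yy_n\}},
\qquad
\hat\gamma_n=\frac1{N_n}\sum_{i=1}^n
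\log\Big(\frac{Y_i}{\yy_n}\Big)\one_{\{Y_i>\yy_n\}}.
\]
These will be well defined with probability tending to one. The limit theorem
in question is
\begin{equation}\label{CLT}
\sqrt{np_n}\begin{pmatrix}\widehat C_n-C\\ \hat\gamma_n-\gamma\end{pmatrix}
\tolaw\mathbb W:=\begin{pmatrix}B\\ N\end{pmatrix}
\quad\text{in }L^\infty(\R^d)\times\R,
\end{equation}
with $p_n$ as in the theorem below. Here $L^\infty$ denotes the bounded
functions with the supremum norm, $B$ is a $C$-Brownian bridge, that is a tight
centered Gaussian process with covariance $C(x\wedge x')-C(x)C(x')$, and
$N\sim\mathcal N(0,\gamma^2)$ is independent of $B$. Convergence in law is
understood as in \cite{vdVW}. For random $r_n$, the symbol $\OP(r_n)$ means
$r_n\OP(1)$.

\begin{theorem}\label{main}
Let \eqref{H1} and \eqref{H2} hold. Let $(y_n)$ be deterministic, put
$p_n=\bar F(y_n)$, and suppose that
\[
\yy_n/y_n\overset{\PP}{\longrightarrow}1,\qquad p_n\to0,\qquad np_n\to\infty,
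\qquad\sqrt{np_n}\,A(1/p_n)\to0.
\]
Then there are random elements $\mathbb W_n\tolaw\mathbb W$ such that
\begin{equation}\label{expansion}
\sqrt{np_n}\begin{pmatrix}\widehat C_n-C\\ \hat\gamma_n-\gamma\end{pmatrix}
=\mathbb W_n+\oP(1)+\OP(r_n),
\qquad r_n:=\sqrt{np_n}\,A\Big(\frac1{\bar F(\yy_n)}\Big).
\end{equation}
In particular \eqref{CLT} holds whenever $r_n\to0$ in probability. This is
automatic if $\yy_n=y_n$. It is automatic for every $\yy_n$ as above if
\begin{equation}\label{R}
\sup_{|u-1|\le\delta}A(ut)=O(A(t))\quad\text{as }t\to\infty,
\text{ for some }\delta>0.
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1.1 of \cite{BDV} asserts \eqref{CLT} under the stronger bias condition
$(\sqrt{np_n})^{1+\varepsilon}A(1/p_n)\to0$ for some $\varepsilon>0$. Its
statement mentions no regularity of $A$, but its proof relies on a bound of the
type \eqref{R}. Indeed, the proof of \cite[Lemma~2.3]{BDV} applies \eqref{H1}
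at levels $w^\pm\ne y$ with the error bound that belongs to the level $y$, and
the treatment of random thresholds involves levels down to $y_n/2$. Such a
convention is unavoidable: for a completely arbitrary $A$,
Proposition~\ref{example} shows that \eqref{CLT} can fail and that the
remainder in \eqref{expansion} can be of exact order $r_n$.

Condition \eqref{R} holds for every regularly varying $A$, the usual setting of
second order theory \cite{dHF06}, by the uniform convergence theorem. One also
has $r_n\to0$ in probability if $A$ is nonincreasing and
$\sqrt{np_n}\,A(1/(2p_n))\to0$, which is the type of condition used in
\cite{EdHZ16}.
\end{remark}

\section{A coupling that keeps the covariates}\label{sec:coupling}

By \eqref{H1} and \eqref{H2}, we can choose constants $K,y_0>0$ such that
$a(y):=KA(1/\bar F(y))$ satisfies $a(y)\le1/2$ and
\begin{align}
|\bar F_x(y)-\sigma(x)\bar F(y)|&\le a(y)\,\sigma(x)\bar F(y),\label{a1}\\
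|\bar F(zy)-z^{-\alpha}\bar F(y)|&\le a(y)\,z^{-\alpha}\bar F(y),\label{a2}
\end{align}
for all $y\ge y_0$, $x\in\R^d$ and $z>1/2$. Note that $a(y)\to0$ as
$y\to\infty$.

\medskip
\textbf{Coupling construction:} Take $(X_i)$ i.i.d.\ with law $\mathbf P_X$
and, independently, $(V_i)$ i.i.d.\ with the uniform law $\mathcal U$ on
$(0,1)$. Put
\[
Y_i:=\inf\{y:F_{X_i}(y)\ge1-V_i\},\qquad
T_i:=\frac{V_i}{\sigma(X_i)}\in(0,\infty].
\]
Then, for all $y$,
\begin{equation}\label{inverse}
Y_i>y\iff V_i<\bar F_{X_i}(y).
\end{equation}
So the $(X_i,Y_i)$ are independent copies of $(X,Y)$, and we take them as our
sample. If $\yy_n$ involves additional randomness, we draw it from its
conditional law given the sample.

\begin{proposition}\label{coupling}
The variables $T_i$ satisfy the following.
\begin{enumerate}
\item For all $y\ge y_0$,
\[
T_i<(1-a(y))\bar F(y)\ \Longrightarrow\ Y_i>y\ \Longrightarrow\
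T_i<(1+a(y))\bar F(y).
\]
\item For $0<s\le\bar F(y_0)/2$, the size of $I_s:=\{i\le n:T_i<s\}$ is
binomial $(n,s)$. Given $I_s$, the pairs $(X_i,T_i/s)_{i\in I_s}$ are i.i.d.\
with law $\mu\otimes\mathcal U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Point 1 is \eqref{inverse} combined with \eqref{a1}. Next, \eqref{a1} gives
$\sigma(x)\bar F(y_0)/2\le\bar F_x(y_0)\le1$, so that $s\sigma\le1$. Hence, for
every Borel set $E$ and $0\le u\le1$,
\[
\PP(X_i\in E,\ T_i<su)=\int_E su\,\sigma(x)\,\mathbf P_X(dx)=su\,\mu(E).
\]
Point 2 follows because the pairs $(X_i,T_i)$ are independent.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Apart from the ordinary central limit theorem, we use only Donsker's theorem
for an i.i.d.\ sample from a fixed law on Euclidean space, see Dudley
\cite{D66} or \cite[Sections 2.1, 2.5 and 2.6]{vdVW}.

\begin{lemma}[Donsker's theorem]\label{donsker}
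Let $Q_m$ be the empirical measure of $m$ independent observations from a
probability measure $Q$ on $\R^D$, and let $\mathcal R$ be the class of
products of intervals. Then $\mathbb G_m=\sqrt m\,(Q_m-Q)$ converges in law in
$L^\infty(\mathcal R)$ to a tight $Q$-Brownian bridge. In particular
$\sup_{R\in\mathcal R}|\mathbb G_m(R)|=\OP(1)$ and, for every $\eta>0$,
\[
\lim_{\delta\downarrow0}\ \limsup_{m\to\infty}\
\PP\Big(\sup_{Q(R\triangle R')<\delta}
|\mathbb G_m(R)-\mathbb G_m(R')|>\eta\Big)=0.
\]
\end{lemma}

Write $p=p_n$, $k=np_n$ and $c=2^\alpha>1$. As $p\to0$ forces $y_n\to\infty$,
we may assume that $y_n\ge2y_0$ and $cp\le\bar F(y_0)/2$. We allow the value
$x=\infty$, with $C(\infty)=1$, and all remainders below are uniform in $x$.
The processes involved are right-continuous in $x$ and left-continuous in $t$,
so their suprema are measurable. For $0\le t\le c$, define
\[
M(x,t):=\sum_{i=1}^n\one_{\{X_i\le x,\;T_i<pt\}},\qquad M(t):=M(\infty,t).
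\]
On this scale the threshold is represented by
\[
\tau:=(\yy_n/y_n)^{-\alpha}\overset{\PP}{\longrightarrow}1.
\]
Relations involving $\yy_n$ are meant on the event $\{\yy_n>y_n/2\}$, whose
probability tends to one. On this event $\tau<c$ and, by \eqref{a2},
\begin{equation}\label{tau}
|\bar F(\yy_n)/p-\tau|\le a(y_n)\tau=\oP(k^{-1/2}).
\end{equation}

\medskip
\noindent\underline{Step 1: the product sample.} Set
\[
\mathbb W_n:=\frac1{\sqrt k}\sum_{i\in I_p}
\begin{pmatrix}\one_{\{X_i\le\,\cdot\,\}}-C\\[2pt]
\gamma\,(\log(p/T_i)-1)\end{pmatrix}.
\]
By Proposition~\ref{coupling}, given $I_p$, the $X_i$ in this sum have law
$\mu$, the $\log(p/T_i)$ are standard exponential, and all these variables are
independent. So the two coordinates are conditionally independent.
Lemma~\ref{donsker} applies to the first and the central limit theorem to the
second. Since $k\to\infty$ and $|I_p|/k\to1$ in probability, we obtain
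$\mathbb W_n\tolaw\mathbb W$.

Now condition on $I_{cp}$ instead, whose size is $m=ck+\OP(\sqrt k)$. Let
$\mathbb G_m$ be the empirical process of the sample
$(X_i,T_i/(cp))_{i\in I_{cp}}$, which has law $Q=\mu\otimes\mathcal U$. With
$R_{x,t}=(-\infty,x]\times(0,t/c)$,
\[
M(x,t)-ktC(x)=\sqrt m\,\mathbb G_m(R_{x,t})+(m/c-k)\,tC(x),
\]
and $Q(R_{x,t}\triangle R_{x,1})\le|t-1|$. By Lemma~\ref{donsker}, the
right-hand side is $\OP(\sqrt k)$ uniformly in $(x,t)$, and it varies by
$\oP(\sqrt k)$ as $t$ ranges over any shrinking neighbourhood of $1$. Hence,
whenever $t_n\to1$ in probability, and however $t_n$ depends on the sample,
\begin{align}
M(x,t_n)&=M(x,1)+k(t_n-1)C(x)+\oP(\sqrt k),\label{M1}\\
\int_1^{t_n}M(t)\,\frac{dt}t&=k(t_n-1)+\oP(\sqrt k).\label{M2}
\end{align}

\medskip
\noindent\underline{Step 2: the exceedance counts.} Put
$\tau^\pm=(1\pm a(\yy_n))\bar F(\yy_n)/p$. By \eqref{tau}, both $\tau^+$ and
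$\tau^-$ tend to $1$ in probability, and
$k(\tau^\pm-\tau)=\oP(\sqrt k)+\OP(\sqrt k\,r_n)$. Point 1 of
Proposition~\ref{coupling} holds for all $y\ge y_0$ simultaneously, so that,
with probability tending to one,
\[
M(x,\tau^-)\le N_n\widehat C_n(x)\le M(x,\tau^+)\quad\text{for all }x.
\]
Applying \eqref{M1} to both bounds gives
\begin{equation}\label{counts}
N_n\widehat C_n(x)=M(x,1)+k(\tau-1)C(x)+\oP(\sqrt k)+\OP(\sqrt k\,r_n).
\end{equation}
The case $x=\infty$ reads
\begin{equation}\label{total}
N_n=|I_p|+k(\tau-1)+\oP(\sqrt k)+\OP(\sqrt k\,r_n).
\end{equation}
As $r_n/\sqrt k=A(1/\bar F(\yy_n))=\oP(1)$, it follows that $N_n/k\to1$ in
probability.

\medskip
\noindent\underline{Step 3: the logarithmic excesses.} Let
$L(t):=\sum_{i=1}^n\one_{\{Y_i>y_nt^{-\gamma}\}}$. Integrating each indicator
shows that
\begin{equation}\label{integrals}
N_n\hat\gamma_n=\gamma\int_0^\tau L(t)\,\frac{dt}t,
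\qquad
\sum_{i\in I_p}\log(p/T_i)=\int_0^1M(t)\,\frac{dt}t.
\end{equation}
To compare $L$ and $M$, fix $t\in(0,c)$ and put $y=y_nt^{-\gamma}>y_n/2$. By
\eqref{inverse}, $L(t)-M(t)$ is a sum of $n$ independent copies of
\[
\Delta=\one_{\{V_1<\bar F_{X_1}(y)\}}-\one_{\{V_1<\sigma(X_1)pt\}}.
\]
Let $\bar a_n:=\sup_{w>y_n/2}a(w)$, which tends to $0$. From \eqref{a1},
\eqref{a2} and $\E\,\sigma(X_1)=1$ we get
\begin{align*}
|\E\Delta|&=|\bar F(y)-pt|\le a(y_n)\,pt,\\
\E\Delta^2&=\E\big|\bar F_{X_1}(y)-\sigma(X_1)pt\big|
\le a(y)\bar F(y)+|\bar F(y)-pt|\le3\bar a_n\,pt.
\end{align*}
Therefore
$\E|L(t)-M(t)|\le n|\E\Delta|+\sqrt{n\E\Delta^2}
\le ka(y_n)t+\sqrt{3k\bar a_nt}$, and
\[
\E\int_0^c|L(t)-M(t)|\,\frac{dt}t
\le c\,k\,a(y_n)+2\sqrt{3ck\bar a_n}=o(\sqrt k).
\]
By Markov's inequality, replacing $L$ by $M$ in \eqref{integrals} costs
$\oP(\sqrt k)$. Splitting the integral at $t=1$ and using \eqref{M2}, we find
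\begin{equation}\label{hill}
N_n\hat\gamma_n
=\gamma\sum_{i\in I_p}\log(p/T_i)+\gamma k(\tau-1)+\oP(\sqrt k).
\end{equation}

\medskip
\noindent\underline{Step 4: conclusion.} Subtract $C(x)$ times \eqref{total}
from \eqref{counts}, and $\gamma$ times \eqref{total} from \eqref{hill}. The
terms in $k(\tau-1)$ cancel, which leaves
\[
\frac{N_n}{\sqrt k}
\begin{pmatrix}\widehat C_n-C\\ \hat\gamma_n-\gamma\end{pmatrix}
=\mathbb W_n+\oP(1)+\OP(r_n).
\]
Since $N_n/k\to1$ in probability, this proves \eqref{expansion}. If
$\yy_n=y_n$, then $r_n=\sqrt k\,A(1/p)\to0$. In general
$\bar F(\yy_n)/p\to1$ in probability by \eqref{tau}, so \eqref{R} gives
$r_n=\OP(\sqrt k\,A(1/p))=\oP(1)$. \qed

\section{Appendix}

The following example shows that the term $\OP(r_n)$ cannot be deleted from
\eqref{expansion} for an arbitrary rate function, even a monotone one.

\begin{proposition}\label{example}
There are a model satisfying \eqref{H1} and \eqref{H2} with $A$ nonincreasing,
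and deterministic sequences $\yy_n\sim y_n$ with $p_n\to0$, $np_n\to\infty$ and
$(\sqrt{np_n})^{5/4}A(1/p_n)\to0$, for which \eqref{CLT} fails.
\end{proposition}

\begin{proof}
Let $s_j=2^{-2^j}$ for $j\ge1$, so that $s_{j+1}=s_j^2$, and let
\[
h(s)=\sum_{j\ge1}\big(s_j^2-|s-s_j-s_j^2|\big)_+,\qquad0\le s\le1.
\]
The summands have disjoint supports $[s_j,s_j+2s_j^2]$, so $h$ is $1$-Lipschitz
and $h(0)=h(1)=0$. We can therefore take $X$ uniform on $\{-1,1\}$ and
\[
\bar F_{\pm1}(y)=1/y\pm h(1/y),\qquad y\ge1,
\]
with $F_x=F$ for the other values of $x$. Then $\bar F(y)=1/y$, and \eqref{H2}
holds with $\alpha=1$ and no error. For $1/s_j\le y<1/s_{j+1}$ we have
$y\,h(1/y)\le s_{j+1}$. Thus \eqref{H1} holds with $\sigma=1$ and the
nonincreasing function $A$ equal to $s_{j+1}$ on $[1/s_j,1/s_{j+1})$.

For $s_j^{-2}<n\le s_j^{-4}$, choose $y_n=1/s_j$ and $\yy_n=1/(s_j+s_j^2)$.
Then $\yy_n/y_n\to1$, $p_n=s_j$ and $s_j^{-1}<np_n\le s_j^{-3}$, whence
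\[
(\sqrt{np_n})^{5/4}A(1/p_n)\le s_j^{-15/8}s_j^2\to0.
\]
Given $N_n$, the variable $N_n\widehat C_n(-1)$ is binomial with success
probability
\[
\PP(X=-1\mid Y>\yy_n)=\frac12-\frac{s_j}{2(1+s_j)},
\]
while $C(-1)=1/2$ and $N_n/(np_n)\to1$ in probability. Along $n=s_j^{-4}$, it
follows that
\[
\sqrt{np_n}\,\big(\widehat C_n(-1)-C(-1)\big)
=-\frac{s_j^{-1/2}}{2(1+s_j)}+\OP(1)\overset{\PP}{\longrightarrow}-\infty.
\]
On this subsequence $r_n=s_j^{-1/2}$ for $j\ge2$, so the error is of exact
order $r_n$.
\end{proof}

\end{document}
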